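# Sharp Wasserstein Radii for Sound Distributionally Robust Synthesis with Safety and Reach-Avoid Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the Wasserstein radius may be if the satisfaction probability computed from $N$ samples by distributionally robust dynamic programming is to remain a lower bound on the true probability. For horizon $T$ and Wasserstein order $p$, let
$$\gamma=\frac{1}{2\,(1-(p+1)^{-T})}.$$
First, for a scalar disturbance whose density is bounded below on an interval, we prove that a radius of order $N^{-\gamma}$ suffices, with high probability, for all systems, policies and initial states at once. Since $\gamma>1/2$, such a ball misses the true distribution with probability tending to one. Then we show that the same order suffices to certify a probability threshold in every dimension. This requires a Cheeger-type inequality, a finite input set, and a system and initial state fixed before sampling. Finally, a polynomial system with uniform noise shows that the exponent is optimal for every $T$ and $p$. For $p=1$ and $T=1,2,3,\dots$, the rates are $N^{-1},N^{-2/3},N^{-4/7},\dots$

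## 1 Introduction

### 1.1 Motivations and Backgrounds

Chen, Li, Li and Yin [1] synthesize controllers for safety and reach-avoid specifications by solving a game. At each step, an adversary draws the disturbance from any distribution in a Wasserstein ball around the empirical distribution. The value of the game is a lower bound on the true satisfaction probability whenever the ball contains the true distribution. In that case the radius must be at least of order $N^{-1/2}$, and of order $N^{-1/l}$ for a disturbance with a density in dimension $l>2$.

The room temperature experiment in [1] suggests that containment is more than one needs. Its disturbance is uniform on $[-0.12,0.12]$, so the mean 1-Wasserstein distance to the empirical distribution is about $0.075/\sqrt N$. At $N=40$ this is more than twice the radius $0.005$ used there, yet all 100 synthesized controllers meet the specification. The radii in that experiment decay roughly like $1/N$.

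This raises the question of this paper. *When is the computed probability a valid lower bound although the ball misses the true distribution, and how does the smallest valid radius depend on the horizon?*

### 1.2 Our Results and Contributions

The answer comes from the fact that a specification is an event. If the event is decided abruptly at some step, the adversary gains much by moving a little mass across the boundary. If it is decided gradually, undecided mass is left for the adversary to exploit later. Balancing these two effects gives the exponent $\gamma$. Our results are as follows.

- First, under a Cheeger-type inequality, we prove that a ball of small radius $\theta$ around the true distribution lowers every satisfaction probability $J$ by at least a constant times $\theta^{1-(p+1)^{-T}}J(1-J)$ (Proposition 1).
- For a scalar disturbance with density bounded below on an interval, we show that a radius of order $N^{-\gamma}$ makes all certificates for all systems of horizon $T$ valid simultaneously (Theorem 1).
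- For vector disturbances satisfying the Cheeger-type inequality, we obtain the same exponent for certifying a threshold in $(0,1)$. Here the input set is finite, and the system and initial state are fixed before sampling (Theorem 2).
- Finally, for each $T$ we construct a polynomial system with uniform noise whose computed probability is too high, with probability tending to one, whenever $\theta=o(N^{-\gamma})$ (Theorem 3).

| $T$ | 1 | 2 | 3 | 4 | $T\to\infty$ |
|---|---|---|---|---|---|
| $\gamma$ for $p=1$ | $1$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ |
| $\gamma$ for $p=2$ | $3/4$ | $9/16$ | $27/52$ | $81/160$ | $1/2$ |

### 1.3 Related Works

*Data-Driven Robust Control:* The out-of-sample guarantees in [2,3] follow [4] in choosing the radius so that the ball contains the true distribution, using concentration bounds such as [5]. Our radii are asymptotically too small for that argument. The $N^{-1/2}$ rates in [6] concern a different problem, the estimation of the robust value at a fixed radius.

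*Radii Without Containment:* For single-stage problems with suitably regular classes of losses, dimension-free radii of order $N^{-1/2}$ are obtained in [7,8,9]. The closest result to ours is that of Si, Murthy, Blanchet and Nguyen [10]. They show that, for a fixed classifier with a regular boundary, the transport cost of correcting the empirical error is of order $1/N$. This corresponds to our exponent for $T=p=1$. We treat every horizon and allow data-dependent policies. We are not aware of an earlier multi-step guarantee with radius $o(N^{-1/2})$.

*Sensitivity Analysis:* That Wasserstein robustness penalizes the variation of the payoff is known from [11]. Multi-period expansions for smooth payoffs are given in [12,13] and are linear in the radius. For events we obtain a fractional power that depends on the horizon. For $p=1$, the same exponent $1/(2-2^{1-T})$ occurs in batched bandits [14], through a similar recursion.

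### 1.4 Organizations

Sections 2 and 3 give the model and the problem. Section 4 bounds the margin that the adversary creates, and Section 5 turns this margin into finite-sample guarantees. Section 6 presents the matching example, and Section 7 concludes.

## 2 Preliminary

**Notations:** We write $\mathcal P(W)$ for the Borel probability measures on $W$, $\sigma(h)$ for $\int h\,d\sigma$, and $|\cdot|$ for the Euclidean norm. For $A\subseteq W$ and $r>0$, the erosion of $A$ is the closed set
$$A^{-r}=\{w\in W\mid w'\in A\text{ for all }w'\in W\text{ with }|w-w'|<r\}.$$
We put $\omega(s)=s(1-s)$. We use McDiarmid's inequality in the following form. If a function $Y$ of $N$ independent variables changes by at most $b$ when one variable is replaced, then $\Pr(Y>\mathbb EY+y)\le e^{-2y^2/(Nb^2)}$.

### 2.1 Systems and Specifications

As in [1], a system evolves by $x_{t+1}=f(x_t,u_t,w_t)$ for $t=0,\dots,T-1$. The state lies in $\mathbb R^n$, the input set $U$ and the disturbance set $W\subseteq\mathbb R^l$ are compact, and $f$ is continuous. A policy $\pi$ is a sequence of Borel maps $\pi_t:\mathbb R^n\to U$. The disturbances are independent with an unknown common distribution $\mu$.

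A specification is given by closed sets $G\subseteq S$ and a terminal set $K$. For reach-avoid, $G$ is the target, $S$ is the safe set, and $K=G$. For safety, $G=\emptyset$ and $K=S$. In both cases the true satisfaction probability is $J^\pi_0(x_0)$, where $J_T^\pi=\mathbf 1_K$ and
$$J^\pi_t(x)=\mathbf 1_G(x)+\mathbf 1_{S\setminus G}(x)\,\mu\big(J^\pi_{t+1}(f(x,\pi_t(x),\cdot))\big).$$

### 2.2 Wasserstein Ambiguity Sets and Certificates

Let $\mathcal W_p$ be the Wasserstein distance of order $p\in[1,\infty)$. For $\sigma\in\mathcal P(W)$, $\theta>0$ and Borel $h:W\to[0,1]$, define
$$\mathcal R^\sigma_\theta(h)=\inf\{\mu'(h)\mid \mathcal W_p(\mu',\sigma)\le\theta\}.$$
By strong duality [15, Thm. 1],
$$\mathcal R^\sigma_\theta(h)=\sup_{\lambda>0}\{\sigma(h_\lambda)-\lambda\theta^p\},\qquad h_\lambda(w)=\inf_{w'\in W}\{h(w')+\lambda|w-w'|^p\}.\tag{1}$$
The function $h_\lambda$ is continuous, takes values in $[0,1]$, and is nondecreasing in $\lambda$.

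Let $\nu_N$ be the empirical distribution of $N$ independent samples from $\mu$. The ambiguity set $\mathbb D$ is the ball of radius $\theta$ around $\nu_N$.

**Definition 1.** A *certificate* is a policy $\pi$ together with Borel functions $\mathbf v_t:\mathbb R^n\to[0,1]$ such that $\mathbf v_T\le\mathbf 1_K$ and
$$\mathbf v_t(x)\le\mathbf 1_G(x)+\mathbf 1_{S\setminus G}(x)\,\mathcal R^{\nu_N}_\theta\big(\mathbf v_{t+1}(f(x,\pi_t(x),\cdot))\big).\tag{2}$$
It is *sound* if $\mathbf v_0\le J_0^\pi$ everywhere.

The dynamic program of [1] takes equality in these conditions and maximizes over the input. Its value functions $\hat{\mathbf v}_t$ are upper semi-continuous and admit a Borel maximizing policy $\hat\pi$ [1, Sec. 4]. Hence $(\hat\pi,\hat{\mathbf v})$ is a certificate. A control barrier certificate in the sense of [1] also yields one: take the positive parts of the stagewise bounds in the proof of [1, Thm. 3].

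## 3 Problem Formulation

If $\mu\in\mathbb D$, every certificate is sound by backward induction. We ask how far the radius can be reduced below this requirement.

**Problem 1.** Given $T$, $p$ and a confidence parameter $\beta\in(0,1)$, determine the smallest order in $N$ of a radius for which the computed probability is at most the true one, with probability at least $1-\beta$ over the samples.

We use the following form of Cheeger's inequality.

**Assumption 1.** There is $\kappa>0$ such that, for all Borel $A\subseteq W$ and $0<r\le 1/(2\kappa)$,
$$\mu(A\setminus A^{-r})\ge\kappa r\,\omega(\mu(A)).$$

Integrating Cheeger's inequality shows that half the Cheeger constant of $\mu$ is a valid $\kappa$. That constant is positive for every log-concave distribution [16]. This covers the uniform and truncated Gaussian disturbances in all three case studies of [1].

## 4 Margins Created by the Adversary

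In this section Assumption 1 holds with $\kappa=1$. The general case follows by multiplying the metric by $\kappa$. We measure the gap between robust and true probabilities with
$$\Psi_\epsilon(s)=s-\epsilon\,\omega(s),\qquad 0<\epsilon\le\tfrac12 .$$
This is an increasing bijection of $[0,1]$ with slope at least $1/2$.

### 4.1 One-Step Inequalities

The key lemma shows how a margin $\epsilon$ at the next step produces a margin $\epsilon'$ at the current step. The centre $\sigma$ of the ball may differ slightly from $\mu$.

**Lemma 1.** *Let $0<12\epsilon'\le\epsilon\le\frac12$ and $(12\epsilon')^{p+1}\le\epsilon\vartheta^p$, where $\vartheta>0$. Suppose that $\sigma\in\mathcal P(W)$ satisfies, for all Borel $A\subseteq W$ and $r>0$,*

*(a)* $|\sigma(A)-\mu(A)|\le\frac{\epsilon}{30}\mu(A)$;

*(b)* $\sigma(A^{-r})-\mu(A^{-r})\le\frac1{30}\mu(A\setminus A^{-r})+\frac\epsilon9(\vartheta/r)^p$.

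*Then $\mathcal R^\sigma_\vartheta(\Psi_\epsilon\circ g)\le\Psi_{\epsilon'}(\mu(g))$ for every Borel $g:W\to[0,1]$.*

**Proof.** Put $h=\Psi_\epsilon\circ g$, $m=\mu(g)$ and $Q=\mu(\omega(g))$. Fix $\lambda>0$, and define $r$ by $\lambda r^p=2\epsilon/9$. Let $\underline g(w)$ be the infimum of $g$ over the open ball of radius $r$ around $w$. With $A_s=\{g\ge s\}$, we have $\{\underline g\ge s\}=A_s^{-r}$. Define
$$\chi(s)=\min\{1,\max\{0,3s-1\}\},\qquad D=\tfrac13\big(\chi(g)-\chi(\underline g)\big)\ge0,$$
$$\Delta=\mu(D)=\int_{1/3}^{2/3}\mu(A_s\setminus A_s^{-r})\,ds .$$

We first claim that
$$h_\lambda\le g-\max\{\epsilon\,\omega(g),D\}.\tag{3}$$
One bound is $h_\lambda\le h$. For the other, consider a point where $D>0$, and put $s=\max\{\underline g,\frac13\}$. Then $s\in[\frac13,\frac23)$ and $D=\min\{g,\frac23\}-s$. Since $\omega(s)\ge\frac29$,
$$h_\lambda\le\Psi_\epsilon(\underline g)+\lambda r^p\le\Psi_\epsilon(s)+\tfrac{2\epsilon}9\le s\le g-D .$$
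This proves (3). Together with (a), it gives
$$\sigma(h_\lambda)\le\sigma(g)-\tfrac{29}{60}(\epsilon Q+\Delta).$$

Next we compare $\sigma(g)$ with $m$. Write
$$g=3\int_{1/3}^{2/3}\mathbf 1_{A_s^{-r}}\,ds+3D+\big(g-\chi(g)\big),$$
and note that $|s-\chi(s)|\le\frac32\omega(s)$ on $[0,1]$. Applying (b) to the first term and (a) to the other two gives
$$\sigma(g)-m\le\tfrac{\Delta}{10}+\tfrac\epsilon9(\vartheta/r)^p+\tfrac{\Delta}{10}+\tfrac{\epsilon Q}{20}.$$
Since $\lambda\vartheta^p=\frac{2\epsilon}9(\vartheta/r)^p$, we obtain
$$\sigma(h_\lambda)-\lambda\vartheta^p\le m-\tfrac14(\epsilon Q+\Delta)-\tfrac\epsilon9(\vartheta/r)^p.\tag{4}$$

Let $\rho=12\epsilon'\le\epsilon$. If $r<\rho$, then $\frac\epsilon9(\vartheta/r)^p\ge\rho/9\ge\epsilon'\omega(m)$.

Suppose instead that $r\ge\rho$. For $s\in[\frac13,\frac23]$ we have $|\mathbf 1_{A_s}-g|\le3\omega(g)$. Hence $|\mu(A_s)-m|\le3Q$ and $\omega(\mu(A_s))\ge\omega(m)-3Q$. Assumption 1 at radius $\rho$ now gives $\Delta\ge\frac\rho3(\omega(m)-3Q)$. Therefore
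$$\tfrac14(\epsilon Q+\Delta)\ge\tfrac{\rho}{12}\,\omega(m)=\epsilon'\omega(m).$$

In both cases the right side of (4) is at most $\Psi_{\epsilon'}(m)$. The lemma follows from (1). $\square$

A margin proportional to the radius is preserved without any loss.

**Lemma 2.** *If $0<2\epsilon\le\vartheta\le\frac12$, then $\mathcal R^\mu_\vartheta(\Psi_\epsilon\circ g)\le\Psi_\epsilon(\mu(g))$ for every Borel $g:W\to[0,1]$.*

**Proof.** Define $\underline g$ and $A_s$ as above, with $r=\vartheta$. By (1), the left side is at most
$$\mu(\Psi_\epsilon(\underline g))\le\mu(\Psi_\epsilon(g))-\tfrac12\mu(g-\underline g).$$
We have $\mu(\Psi_\epsilon(g))=\Psi_\epsilon(\mu(g))+\epsilon\operatorname{Var}_\mu(g)$. For independent $w,w'\sim\mu$, Assumption 1 gives
$$\mu(g-\underline g)\ge\vartheta\int_0^1\omega(\mu(A_s))\,ds=\tfrac\vartheta2\,\mathbb E|g(w)-g(w')|\ge\vartheta\operatorname{Var}_\mu(g).$$
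Combining these three relations proves the lemma. $\square$

### 4.2 Margins over the Whole Horizon

For $0<\theta\le1$, set
$$\vartheta=\frac\theta2,\qquad\tau=\frac\theta{144},\qquad\epsilon_j=\frac12\,\tau^{\,1-(p+1)^{-j}}\quad(j\ge0).\tag{5}$$
The sequence $\epsilon_j$ decreases from $\epsilon_0=\frac12$, and $\epsilon_T=\frac12\tau^{1/(2\gamma)}$. Moreover,
$$\epsilon_{j+1}^{p+1}=\epsilon_j(\tau/2)^p.\tag{6}$$
Because $12^{p+1}\le144^p$, this gives $(12\epsilon_{j+1})^{p+1}\le\epsilon_j\vartheta^p$.

We call the horizon *short* if $\epsilon_T\ge6\tau$. In that case (6) also gives $\epsilon_j/\epsilon_{j+1}=(2\epsilon_{j+1}/\tau)^p\ge12$ for all $j<T$. Thus the numerical hypotheses of Lemma 1 hold for each pair $(\epsilon_j,\epsilon_{j+1})$.

**Proposition 1.** *Under Assumption 1 with $\kappa=1$, and for $0<\theta\le1$, there are $\bar\epsilon_0,\dots,\bar\epsilon_T\in(0,\frac12]$ with $\bar\epsilon_T=\epsilon_T$ such that*
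$$\mathcal R^\mu_{\theta/2}(\Psi_{\bar\epsilon_j}\circ g)\le\Psi_{\bar\epsilon_{j+1}}(\mu(g))\tag{7}$$
*for all $j<T$ and all Borel $g:W\to[0,1]$. Consequently, if the ball in (2) is centred at $\mu$, every certificate satisfies $\mathbf v_0\le J_0^\pi-\epsilon_TJ_0^\pi(1-J_0^\pi)$.*

**Proof.** For a short horizon, take $\bar\epsilon_j=\epsilon_j$ and apply Lemma 1 with $\sigma=\mu$. Otherwise $\epsilon_T<6\tau\le\vartheta/2$, so we take $\bar\epsilon_j=\epsilon_T$ for all $j$ and apply Lemma 2.

For the last claim, we show $\mathbf v_t\le\Psi_{\bar\epsilon_{T-t}}(J^\pi_t)$ by backward induction. At $t=T$, on $G$, and outside $S$, this holds because $\Psi_\epsilon$ fixes $0$ and $1$. On $S\setminus G$ it follows from (2) and (7) with $g=J^\pi_{t+1}(f(x,\pi_t(x),\cdot))$. $\square$

## 5 Sound Synthesis from Samples

### 5.1 Case of Scalar Disturbances

To use Lemma 1 with data, we spend half of the radius on moving $\nu_N$ to a distribution with a nearly constant density.

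**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $\mu$ be uniform on $[0,1]$, let $a,\beta\in(0,1)$, and put $\eta=C_1\sqrt{\log(e/\beta)/N}$. With probability at least $1-\beta$, we have $\mathcal W_p(\nu_N,\mu)\le\eta$ and there is $\sigma\in\mathcal P([0,1])$ such that*

1. *$\sigma$ has a density with values in $[1-a,1+a]$;*
2. *$\sigma(A)-\mu(A)\le2\eta\sqrt k$ for every $k\ge1$ and every union $A$ of at most $k$ intervals;*
3. *$\mathcal W_p(\nu_N,\sigma)^p\le(2\eta)^{p-1}\eta^2/a$.*

The proof is given in Appendix A. We can now prove the first main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $W\subseteq\mathbb R$ be a compact interval on which $\mu$ has a density bounded below by $\kappa>0$. Let $T,N\ge1$, $p\ge1$, $\beta\in(0,1)$, and*
$$\theta\ge\frac C\kappa\left(\frac{\log(e/\beta)}N\right)^{\gamma}.\tag{8}$$
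*Then, with probability at least $1-\beta$, all certificates for all systems with disturbance set $W$ and horizon $T$ are sound, for both safety and reach-avoid specifications.*

**Proof.** The quantile function of $\mu$ is $1/\kappa$-Lipschitz, and the samples are its values at independent uniform points of $[0,1]$. It maps the ball of radius $\kappa\theta$ around the empirical distribution of those points into $\mathbb D$. After composing $f$ with it, we may assume that $\mu$ is uniform on $[0,1]$ and $\kappa=1$. We may also assume $\theta\le1$, since otherwise $\mu\in\mathbb D$.

Use the notation (5), and work on the event of Lemma 3 with $a=\epsilon_{T-1}/30$. Since $\gamma\le1$, condition (8) with a large enough $C$ gives
$$\eta\le\epsilon_T/3.\tag{9}$$
If the horizon is not short, then $\eta\le2\tau\le\theta$. Hence $\mu\in\mathbb D$ and we are done. Assume from now on that the horizon is short.

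We first examine erosions. Let $A\subseteq[0,1]$ be Borel with $\emptyset\ne A^{-r}\ne[0,1]$. The complement of $A^{-r}$ is the open $r$-neighbourhood of $[0,1]\setminus A$. So $A^{-r}$ consists of finitely many disjoint closed intervals, say $k\ge1$. Each is adjacent to an open interval of length $r$ contained in $A\setminus A^{-r}$. These open intervals are disjoint, because the gaps between consecutive components have length at least $2r$. Thus
$$\mu(A\setminus A^{-r})\ge kr.\tag{10}$$
In particular, Assumption 1 holds with $\kappa=1$, the excluded cases being immediate.

We now check conditions (a) and (b) of Lemma 1 for every $\epsilon\ge\epsilon_{T-1}$. Condition (a) follows from Lemma 3(1). Condition (b) is trivial if $A^{-r}$ is empty or equals $[0,1]$. Otherwise we use
$$\sqrt k\le k^{p/(p+1)}\le yk+y^{-p}\qquad(y>0)$$
with $y=r/(60\eta)$. Lemma 3(2) and (10) then give
$$\sigma(A^{-r})-\mu(A^{-r})\le\tfrac1{30}\mu(A\setminus A^{-r})+2\eta(60\eta/r)^p .$$
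By (9) and (6),
$$2\eta(60\eta)^p\le\tfrac23\,20^p\epsilon_T^{p+1}=\tfrac23\,\epsilon_{T-1}(10\tau)^p\le\tfrac19\epsilon_{T-1}\vartheta^p,$$
since $\vartheta=72\tau$. So (b) holds.

Finally, Lemma 3(3), (9) and (6) give $\mathcal W_p(\nu_N,\sigma)^p\le\frac{10}3(\tau/2)^p\le\vartheta^p$. By the triangle inequality, $\mathcal R^{\nu_N}_\theta\le\mathcal R^\sigma_\vartheta$. Lemma 1 therefore yields
$$\mathcal R^{\nu_N}_\theta(\Psi_{\epsilon_j}\circ g)\le\Psi_{\epsilon_{j+1}}(\mu(g))$$
for all $j<T$ and all Borel $g:W\to[0,1]$. This statement does not involve the system. For any system and certificate, the induction in Proposition 1 gives $\mathbf v_0\le\Psi_{\epsilon_T}(J_0^\pi)\le J_0^\pi$. $\square$

**Remark 1.** The distance $\mathcal W_p(\nu_N,\mu)$ is at least the error of the sample mean. So for fixed $T,p,\beta$ and equality in (8), the central limit theorem gives $\Pr(\mu\in\mathbb D)\to0$. The certificates are nevertheless all sound with probability at least $1-\beta$.

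**Remark 2.** Theorem 1 does not extend to $l\ge2$. Let $\mu$ be uniform on the unit cube, and let $S$ be the union of closed balls of radius $r=c_lN^{-1/l}$ around the samples. Choose $c_l$ so that $\mu(S)\le\frac12$. For $x_1=w_0$ and $x_0\in S$, the robust safety probability is at least $1-(\theta/r)^p$. Soundness for all systems at once thus requires $\theta\ge r/2$.

### 5.2 Case of Vector Disturbances

The system in Remark 2 depends on the samples. If the system is fixed first and has finitely many inputs, the exponent $\gamma$ is valid in every dimension.

**Theorem 2.** *Let Assumption 1 hold, let $U$ be finite, and let $0<\kappa\theta\le1$. Fix the system, the specification and $x_0$ independently of the samples. Put $\Lambda=T\log|U|+\log(e/\beta)$, where $\beta\in(0,1)$. With probability at least $1-\beta$, the value $\hat v=\hat{\mathbf v}_0(x_0)$ and every Borel maximizing policy $\hat\pi$ satisfy*
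$$J^{\hat\pi}_0(x_0)\ge\hat v+\frac{(\kappa\theta)^{1-(p+1)^{-T}}}{432}\,\hat v(1-\hat v)-10\,T^2\sqrt{\frac\Lambda N}.\tag{11}$$
*In particular, there is an absolute constant $C$ such that, if $\alpha\in(0,1)$ and*
$$\kappa\theta\ge C\left(\frac{T^4\Lambda}{\alpha^2(1-\alpha)^2N}\right)^\gamma,$$
*then on this event $\hat v\ge\alpha$ implies $J_0^{\hat\pi}(x_0)\ge\alpha$.*

**Proof.** Assume $\kappa=1$. In (1) one may let $\lambda$ range over the compact interval $[0,\theta^{-p}]$. By induction, $\hat{\mathbf v}_t$ is then jointly upper semi-continuous in the state and the samples. This gives the measurability needed below.

*Step 1: Error at a fixed state.* We use the stability method of [17]. By (1), replacing one sample changes $\mathcal R_\theta^{\nu_N}(h)$ by at most $1/N$ for fixed $h$. Also, $\mathcal R_\theta^{\nu_N}$ is 1-Lipschitz for the supremum norm. Hence replacing one sample changes $\hat{\mathbf v}_t$ by at most $(T-t)/N$ in that norm.

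Fix $t,x,u$, put $h=\hat{\mathbf v}_{t+1}(f(x,u,\cdot))$, and define
$$\xi_t(x,u)=\big(\mathcal R^{\nu_N}_\theta(h)-\mathcal R^\mu_{\theta/2}(h)\big)_+,\qquad X_\lambda=\nu_N(h_\lambda)-\mu(h_\lambda).$$
Replacing one sample changes $X_\lambda$ by at most $2T/N$. If the $i$th sample is replaced by an independent copy when computing $h$, the resulting function is independent of that sample and within $T/N$ of $h$. This gives $\mathbb EX_\lambda\le T/N$. With $s=T/\sqrt N$, McDiarmid's inequality yields
$$\Pr\big(X_\lambda>(1+z)s\big)\le e^{-z^2/2}\qquad(z\ge0).$$

Let $\lambda_j=2js/\theta^p$. For $j\ge1$ and $\lambda\in[\lambda_{j-1},\lambda_j]$, monotonicity in $\lambda$ and (1) give
$$\nu_N(h_\lambda)-\lambda\theta^p\le\big[\mu(h_{\lambda_j})-\tfrac12\lambda_j\theta^p\big]+X_{\lambda_j}-js+2s\le\mathcal R^\mu_{\theta/2}(h)+X_{\lambda_j}-js+2s.$$
Therefore
$$\Pr\big(\xi_t(x,u)>(3+z)s\big)\le\sum_{j\ge1}e^{-(z+j)^2/2}\le e^{-z^2/2}.$$
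So $Y_t(x,u)=(\xi_t(x,u)/s-3)_+$ satisfies $\mathbb Ee^{Y_t(x,u)^2/4}\le2$.

*Step 2: Error along the closed loop.* Run the system from $x_0$ with fresh disturbances, and let $\mathbb E'$ denote expectation over them. Each input word $\mathbf u\in U^T$ generates a trajectory $x_t^{\mathbf u}$ that is independent of the samples. By Markov's inequality, with probability at least $1-\beta$,
$$\frac1T\sum_{t<T}\sum_{\mathbf u\in U^T}\mathbb E'e^{Y_t(x^{\mathbf u}_t,\mathbf u_t)^2/4}\le\frac{2|U|^T}\beta\le e^\Lambda .$$
For every realization of the disturbances, the closed loop $(x_t,u_t)$ under $\hat\pi$ coincides with one of these trajectories. Jensen's inequality then gives $\frac1T\sum_t\mathbb E'Y_t(x_t,u_t)\le2\sqrt\Lambda$. Since $\Lambda\ge1$,
$$\sum_{t<T}\mathbb E'\xi_t(x_t,u_t)\le5T^2\sqrt{\Lambda/N}.\tag{12}$$

*Step 3: The margin.* Put $g_t=\Psi_{\bar\epsilon_{T-t}}^{-1}\circ\hat{\mathbf v}_t$. For $x\in S\setminus G$ and $u=\hat\pi_t(x)$, (7) gives
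$$\hat{\mathbf v}_t(x)\le\Psi_{\bar\epsilon_{T-t}}\big(\mu(g_{t+1}(f(x,u,\cdot)))\big)+\xi_t(x,u).$$
Since $\Psi_\epsilon$ has slope at least $1/2$,
$$g_t(x)\le\mu\big(g_{t+1}(f(x,u,\cdot))\big)+2\xi_t(x,u).$$
Moreover, $g_t=J_t^{\hat\pi}$ at $t=T$, on $G$, and outside $S$. Iterating and using (12), we obtain
$$g_0(x_0)\le J_0^{\hat\pi}(x_0)+10T^2\sqrt{\Lambda/N}.$$

Write $g=g_0(x_0)$, so that $g-\hat v=\epsilon_T\omega(g)$. As $\omega$ is 1-Lipschitz, $\omega(\hat v)\le(1+\epsilon_T)\omega(g)$. Thus $g\ge\hat v+\frac23\epsilon_T\omega(\hat v)$, and (11) follows from (5).

The right side of (11) is increasing in $\hat v$. This gives the last claim with $C=4320^2$. $\square$

**Remark 3.** A smaller radius suffices when the outcome is still uncertain at the last step. Let
$$\varrho=\mathbb E'\big[\omega(J^{\hat\pi}_{T-1}(x_{T-1}))\,\mathbf 1\{x_0,\dots,x_{T-2}\in S\setminus G\}\big].$$
Apply Proposition 1 with horizon one at the last step, and use $\mathcal R^\mu_{\theta/2}(h)\le\mu(h)$ at the other steps. With (12), this gives
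$$J_0^{\hat\pi}(x_0)\ge\hat v+\tfrac12(\kappa\theta/144)^{p/(p+1)}\varrho-5T^2\sqrt{\Lambda/N}.$$
If $\varrho$ stays bounded away from zero, a radius of order $N^{-(p+1)/(2p)}$ is enough. For $p=1$ this is the $1/N$ scale used experimentally in [1].

## 6 Case Study: A Polynomial System Attaining the Rate

Let $\mu$ be uniform on $W=[-\frac12,\frac12]$, and let $U=\{-1,1\}\times[0,1]^{T-1}$. Only the first input $u=(u^0,\dots,u^{T-1})$ has any effect. The specification is
$$u^0\big(w_0+u^1w_1+\dots+u^{T-1}w_{T-1}\big)\le0.\tag{13}$$

This is a safety specification for a polynomial system with one initial state. The state holds a one-hot clock, a copy of the first input, and the running sum. One further coordinate is zero before time $T$ and equals the left side of (13) at time $T$. The safe set is the half-space where this coordinate is nonpositive. By symmetry, every policy has true safety probability exactly $\frac12$.

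**Theorem 3.** *Fix $T\ge1$, $p\ge1$ and $c>0$. If $0<\theta\le\frac1{12}(c^2/N)^\gamma$, then for this system*
$$\liminf_{N\to\infty}\Pr\Big(\hat{\mathbf v}_0(x_0)\ge\frac12+\frac c{\sqrt N}\Big)\ge1-8c.$$
*In particular, if $\theta=o(N^{-\gamma})$, the certificate $(\hat\pi,\hat{\mathbf v})$ is unsound with probability tending to one.*

**Proof.** By monotonicity we may take $12\theta=(c^2/N)^\gamma$, which is below one for large $N$. Put
$$e_j=(12\theta)^{1-(p+1)^{-j}},\qquad q_j=e_{j+1}/e_j\le1,\qquad\delta_j=q_j/12 .$$
Then $e_0=1$, $e_T=c/\sqrt N$ and $12\theta=e_{j+1}q_j^{1/p}$. Consequently,
$$q_j^{1-1/p}\,\theta/\delta_j=e_{j+1},\qquad(\theta/\delta_j)^p=e_{j+1}e_j^{p-1}\le e_{j+1}.\tag{14}$$

Consider the input $u=(1,\delta_{T-1},\delta_{T-1}\delta_{T-2},\dots,\delta_{T-1}\cdots\delta_1)$. Its worst-case failure probability is $F_T(0)$, where
$$F_0(y)=\mathbf 1\{y>0\},\qquad F_{j+1}(y)=\sup_{\mu'\in\mathbb D}\int F_j\Big(\frac{y+w}{\delta_j}\Big)d\mu'(w).$$
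Define $P_j$ in the same way, with $\mu$ in place of the supremum. Both functions vanish for $y\le-1$ and equal one for $y\ge1$. For $j\ge1$, the function $P_j$ is nondecreasing and 1-Lipschitz, and $P_j(-y)=1-P_j(y)$.

Let $d_j=\sup_y(F_j(y)-P_j(y))_+$. Let $\eta$ be the Kolmogorov distance between $\nu_N$ and $\mu$, which is $O_P(N^{-1/2})$. For $j\ge1$ we have $\delta_j\ge\frac1{12}(c^2/N)^{1/4}$. So with probability tending to one, $\eta\le\delta_j$ for all $j\ge1$. We work on this event.

At the last step, Markov's inequality for an optimal coupling and (14) give
$$F_1(y)\le\nu_N(\{w>-y-\delta_0\})+e_1.\tag{15}$$
Hence $d_1\le\eta+2e_1$.

For $j\ge1$, fix $y$, and put $g(w)=P_j((y+w)/\delta_j)$ and $I=[-y-2\delta_j,-y+2\delta_j]$. For all $w,w'\in W$,
$$F_j\Big(\frac{y+w'}{\delta_j}\Big)\le g(w)+\mathbf 1_I(w)\Big(d_j+\frac{|w-w'|}{\delta_j}\Big)+\frac{|w-w'|^p}{\delta_j^p}.$$
Indeed, if $|w-w'|>\delta_j$, the last term exceeds one. Otherwise, if $w\notin I$, the left side equals $g(w)$. In the remaining case we use the definition of $d_j$ and the Lipschitz bound.

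Now $\nu_N(I)\le4\delta_j+2\eta\le q_j/2$. Integrate the last display against an optimal coupling of $\nu_N$ and $\mu'$. Hölder's inequality and (14) yield
$$F_{j+1}(y)\le\nu_N(g)+\tfrac12q_jd_j+2e_{j+1}.\tag{16}$$
Since $g$ is monotone with values in $[0,1]$, we have $\nu_N(g)\le P_{j+1}(y)+\eta$. By induction, $d_j\le2\eta+4e_j$ for $1\le j\le T$.

For $T\ge2$, apply (16) with $j=T-1$ and $y=0$. As $q_{T-1}\to0$,
$$F_T(0)\le\nu_N(g)+4c/\sqrt N+o_P(N^{-1/2}),\qquad g(w)=P_{T-1}(w/\delta_{T-1}).$$
For $T=1$ the same bound follows from (15). Indeed, $\nu_N([-\delta_0,\delta_0])$ has mean $e_1/6$ and $Ne_1\to\infty$, so it is at most $e_1$ with probability tending to one.

Changing $u^0$ to $-1$ amounts to reflecting the samples. Almost surely, this leaves $\eta$ unchanged and replaces $\nu_N(g)$ by $1-\nu_N(g)$. The synthesis can choose either sign, so
$$\hat{\mathbf v}_0(x_0)\ge\tfrac12+\big|\nu_N(g)-\tfrac12\big|-4c/\sqrt N-o_P(N^{-1/2}).$$
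Finally, $\mu(g)=\frac12$ and $\operatorname{Var}_\mu(g)\to\frac14$. By Lindeberg's theorem, $2\sqrt N(\nu_N(g)-\frac12)$ converges in distribution to a standard normal variable $Z$. The limit inferior in the theorem is therefore at least $\Pr(|Z|>10c)\ge1-8c$. $\square$

**Remark 4.** The example also shows that the exponent in Theorem 2 is optimal. The proof uses only two inputs, which depend on $N$ and $c$ but not on the samples. Restrict $U$ to these two and take $\alpha=\frac12+c/\sqrt N$. For a uniform disturbance on a cube of any dimension, let the system read only the first coordinate.

For a scalar $\mu$ with bounded density and distribution function $F$, replace $w$ by the Lipschitz function $F(w)-\frac12$. Thus the order $N^{-\gamma}$ in Theorem 1 is optimal for every density bounded above and below on an interval.

## 7 Conclusion

We determined the optimal exponent of the Wasserstein radius in two settings. The first is simultaneous soundness for all systems with a scalar disturbance whose density is bounded below. The second is threshold certification in any dimension, under a Cheeger-type inequality, for a fixed system with finitely many inputs and a fixed initial state. In both settings the ball can be asymptotically too small to contain the true distribution.

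The results have some limitations. The radius requires a lower bound on $\kappa$. The constants are not optimized and are far too large to certify the 40-sample experiment of [1]. The exponent approaches $1/2$ quickly as $T$ grows, so for scalar disturbances and long horizons a substantial gain needs extra structure, as in Remark 3. Extending Theorem 2 to a continuum of inputs or initial states, under regularity assumptions on $f$, remains open.

## Appendix A: Proof of Lemma 3

Let $H(x)=\nu_N([0,x])-x$ and $L=\log(e/\beta)$. Almost surely, $H(0)=H(1)=0$. We establish two events and then construct $\sigma$.

*Unions of intervals.* A class of sets with VC dimension $V$ has expected discrepancy at most $C_0\sqrt{V/N}$, for an absolute constant $C_0$ [18, Chs. 3–4]. Unions of at most $k$ intervals have VC dimension $2k$. Apply McDiarmid's inequality with deviation $\sqrt{kL/N}$, and note that $\sum_{k\ge1}e^{-2kL}\le\beta/2$. For large enough $C_1$, with probability at least $1-\beta/2$,
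$$|\nu_N(A)-\mu(A)|\le\eta\sqrt k\tag{17}$$
for all $k$ and all unions $A$ of at most $k$ intervals. In particular, $|H|\le\eta$. The quantile function of $\nu_N$ is then within $\eta$ of the identity, so $\mathcal W_p(\nu_N,\mu)\le\eta$.

*Deviations beyond slope $a$.* Define
$$Z(x)=\sup_{y\in[0,1]}\{|H(y)-H(x)|-a|x-y|\}.$$
We claim that $\Pr(Z(x)>t)\le8e^{-Nat}$ for each $x$ and $t\ge0$.

The event splits into four, according to the signs of $y-x$ and $H(y)-H(x)$. Each of the four is monotone in the set of sample points. A Poisson variable with mean $N$ has median $N$. So each probability is at most twice the corresponding probability for a Poisson process $\Pi$ of rate $N$. Since $e^{\pm a}\le1\pm a+a^2$, both
$$e^{a(\Pi(y)-(1+a)Ny)}\qquad\text{and}\qquad e^{a((1-a)Ny-\Pi(y))}$$
are supermartingales. The maximal inequality bounds each Poisson probability by $e^{-Nat}$, which proves the claim.

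It follows that $\mathbb Ee^{NaZ(x)/2}\le9$. By Jensen's and Markov's inequalities, with probability at least $1-\beta/2$,
$$\int_0^1Z(x)\,dx\le\frac{2\log(18/\beta)}{Na}\le\frac{\eta^2}a,\tag{18}$$
provided $C_1\ge3$.

*Construction.* Assume (17) and (18). We use a Lipschitz envelope, in the spirit of the taut string method [19]:
$$H^+(x)=\sup_{y\in[0,1]}\{H(y)-a|x-y|\},\qquad\tilde H(x)=\min\{H^+(x),\,ax,\,a(1-x)\}.$$
The function $\tilde H$ is $a$-Lipschitz and vanishes at $0$ and $1$. Let $\sigma$ have distribution function $x+\tilde H(x)$. Then property 1 holds.

We have $0\le H^+-H\le Z$. Taking $y=0$ and $y=1$ in the definition of $Z$ also gives $H-\tilde H\le Z$. Hence
$$\mathcal W_1(\nu_N,\sigma)=\int_0^1|\tilde H-H|\le\eta^2/a.$$
Moreover $|\tilde H|\le\eta$, so the quantile coupling of $\nu_N$ and $\sigma$ moves no point by more than $2\eta$. This proves property 3.

For property 2, first maximize $\sum_i(H^+(y_i)-H^+(x_i))$ over all sequences $0\le x_1\le y_1\le\dots\le x_{k'}\le y_{k'}\le1$ with $k'\le k$. Choose a maximizer with $k'$ minimal. Then $x_i<y_i<x_{i+1}$, so each $y_i$ is a local maximum of $H^+$ on $[0,1]$.

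Since $H$ is upper semi-continuous, the supremum defining $H^+(y_i)$ is attained. It must be attained at $y_i$, for otherwise $H^+$ would increase strictly towards the maximizing point. Thus $H^+(y_i)=H(y_i)$, while $H^+(x_i)\ge H(x_i)$. By (17), the maximal sum is at most $\eta\sqrt k$.

Finally, because $\tilde H$ is $a$-Lipschitz, it equals $ax$ on an initial interval, $a(1-x)$ on a final interval, and $H^+$ in between. Let $A$ be a union of at most $k$ intervals. The increments of $\tilde H$ over $A$ contribute at most $\eta$ on the initial interval, at most $0$ on the final interval, and at most $\eta\sqrt k$ in between. Hence $\sigma(A)-\mu(A)\le2\eta\sqrt k$. $\square$
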